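# The computational price of double robustness with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a single block of covariates can be missing, a doubly robust classifier costs a few imputations per record. We show that under non-monotone missingness at random, double robustness is computationally hard in the worst case, and we determine its cost.

First, if one-way functions secure against polynomial-size circuits exist, then no polynomial-size learner is doubly robust. This holds for choosing between two given classifiers, with four incomplete patterns and fully known, efficiently samplable working models, when the complete-case probability and the required accuracy are inverse polynomial. Polynomially many records suffice for these problems, and they are easy once one is told which model is correct.

Second, suppose that the true and working complete-case probabilities are at least a fixed $c\le 1/2$, and that the imputation model is a black-box sampler for the conditional distributions of a law with relative error at most $\delta$. With $n$ records, $N\ge n$ imputations and $N^{-1/2}\le\delta\le1$, the minimax excess hinge risk over a kernel unit ball, in the worst case over kernels and patterns, is

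$$n^{-1/2}+\delta\,(\delta^2N)^{-\frac2\pi\arcsin\sqrt c}$$

up to logarithmic factors. This result needs no complexity assumption, and the rate is attained by a convex kernel machine.

**MSC2020 subject classifications:** Primary 62D10; secondary 62C20, 62H30, 68Q17.

**Keywords and phrases:** Classification, non-monotone missingness, double robustness, multiple imputation, kernel machines, one-way functions.

## 1. Introduction

Training records for a classifier often differ in which covariates they contain. In a hospital, one patient has a scan but no blood test, and another has a blood test but no scan. In a survey, respondents skip different questions. When the observed sets of covariates are not nested, the missingness is called non-monotone.

We assume that the covariates are missing at random (MAR). One can then correct for the missingness by inverse probability weighting, which needs a model for the missing mechanism, or by imputation, which needs a model for the covariates. A method is doubly robust if it works when either model is correct, without being told which. For one block of missing covariates, Liu and Goldberg (2023) showed that this protection is compatible with convex optimization. Their augmented loss is unbiased under either model with any number of imputations per record. They closed by asking for a faster algorithm and for a treatment of non-monotone patterns.

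For general patterns, a doubly robust estimating function is known to exist (Robins et al., 1994; van der Laan and Robins, 2003; Tsiatis, 2006, Chap. 10). It involves the inverse of a sum of non-commuting conditional expectations, and much work has gone into avoiding or approximating this inverse. Sun and Tchetgen Tchetgen (2018) developed weighting estimators that rely on a model for the mechanism. Berrett (2024) approximated the efficient influence function by iterated regression under smoothness conditions. Xu et al. (2025) gave a closed-form approximation when data are missing completely at random. Chen et al. (2025) obtained double robustness when the missingness depends only on variables that are always observed. On the side of lower bounds, Jin and Syrgkanis (2025) studied the effect of nuisance errors when computation is unrestricted, and Verchand et al. (2026) studied computational limits when some data are missing not at random. These works leave open whether the difficulty under MAR belongs to the known estimators or to double robustness itself.

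In this paper, we show that it belongs to double robustness. We construct tasks with four incomplete patterns and explicit working models on which any doubly robust learner can be converted into an algorithm that inverts a given function (Theorem 4.3). Hence, if one-way functions secure against circuits exist, there is no doubly robust learner whose size is polynomial in the size of the models, the inverse accuracy and $1/c$, where $c$ bounds the complete-case probability from below.

We also determine what can be done for a fixed $c\le1/2$, when the imputation model is a sampler for the conditional distributions of a joint law with bounded relative error. We propose a convex kernel machine that repeatedly deletes and re-imputes each record, and gives the successive imputations signed weights (Theorem 4.1). The part of its error that is due to using only $N$ imputations decays, up to logarithms, with the exponent

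$$\gamma(c)=\frac2\pi\arcsin\sqrt c .$$

In the worst case over patterns, no learner with black-box access to the sampler has a better exponent (Theorem 4.2). For example, when $c=0.1$ and the imputation model has constant error, root-$n$ accuracy takes about $n^{2.44}$ imputations. If one knows which model is correct, $n$ imputations are enough.

Several ideas in the proofs come from other fields. Polyanskiy et al. (2017) combined linear programming duality with the three-lines theorem in population recovery. Brown and Grabovsky (2024) found an arcsine exponent for the extrapolation of completely monotone functions. Hiding a structure behind random labels is a standard device in query lower bounds (Childs et al., 2003). Encoding a computation in a linear system follows Harrow et al. (2009), and Andoni et al. (2019) proved query lower bounds for solving positive semidefinite systems locally. Our reduction uses the theorem of Goldreich and Levin (1989), hashing as in Håstad et al. (1999), and the Fourier transform of Maiorana–McFarland functions (McFarland, 1973). The additional difficulty here is that a learner need not solve any linear system. We therefore construct two data-generating laws, one for each way of being correctly specified, that the learner must distinguish.

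Section 2 gives the notation and assumptions. Section 3 constructs the kernel machine, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Notation and preliminaries

Let $Z=(X,Y)$ have law $P$, where $Y\in\{-1,1\}$ and the components of $X=(X_0,\dots,X_d)$ take values in standard Borel spaces. A pattern is the set $r\subseteq\{0,\dots,d\}$ of observed components. We fix a collection of patterns that includes the complete pattern, denoted by $\bullet$. Write $Z_r=(X_r,Y)$. The data are $n$ independent copies of the record $(R,Z_R)$, and $\mathbb P_n$ is their empirical measure.

A *mechanism* is a family $\pi=(\pi_r)$ of nonnegative functions with sum one such that $\pi_r(z)$ depends only on $z_r$.

**Assumption 1.** *There is a mechanism $\pi^0$ such that $\mathrm P(R=r\mid Z)=\pi^0_r(Z_r)$.*

The learner has a working mechanism $\pi^*$ and working imputation distributions $Q_r(\cdot\mid z_r)$ for $Z$ given $Z_r$. We treat both as fixed, as when they are fitted on separate data. We also write $Q_r$ for the associated conditional expectation operator, so that $Q_\bullet=I$.

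**Assumption 2.** *For some $c\in(0,1/2]$, both $\pi^0_\bullet\ge c$ and $\pi^*_\bullet\ge c$.*

**Assumption 3.** *The $Q_r$ are conditional distributions of a single law $Q$, and $\delta_0:=\|dP/dQ-1\|_{L^\infty(Q)}\le\delta$.*

The two forms of correct specification correspond to those of Liu and Goldberg (2023).

**Condition 1 (CD).** *The imputation model is correct: $P=Q$.*

**Condition 2 (PS).** *The mechanism is correct: $\pi^0=\pi^*$.*

Our method uses only the $Q_r$. Thus Condition 1 requires no model for the variables that are always observed.

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a measurable kernel $\kappa$ with $\kappa(x,x)\le1$, and let $\Phi$ be its feature map. The hinge risk and its excess over the unit ball are

$$\mathcal R_\phi(f)=\mathrm E\{1-Yf(X)\}_+,\qquad \mathcal E(f)=\mathcal R_\phi(f)-\min_{\|f'\|_{\mathcal H}\le1}\mathcal R_\phi(f').$$

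Our lower bounds concern *binary tasks*, in which $X_0\in\{-1,1\}$ and $\kappa(x,x')=x_0x_0'$. The other covariates are auxiliary, and the learner only chooses between the classifiers $X_0$ and $-X_0$. Put $\Gamma=\mathrm E(YX_0)$. For $f(x)=\theta x_0$,

$$\mathcal E(f)\ge|\Gamma|\,I(\theta\Gamma\le0).\tag{2.1}$$

Choosing the worse classifier also increases the misclassification probability by $|\Gamma|$.

## 3. Convex loss from repeated imputation

### 3.1. Signed imputation chains

Let $\ell(z)=y\Phi(x)$. We first estimate $\mu=\mathrm E_P\,\ell(Z)\in\mathcal H$ using at most $N$ imputations. Define

$$M=\sum_r\pi_r^*Q_r,\qquad K=\frac{M-cI}{1-c}.$$

The classical doubly robust estimator is the average of $Q_RM^{-1}\ell$.

The operator $K$ is a Markov kernel. From $z$, it selects a pattern $r$ with probability $\{\pi_r^*(z)-cI(r=\bullet)\}/(1-c)$ and then draws from $Q_r(\cdot\mid z_r)$. Hence polynomials in $K$ can be simulated. We need a polynomial that approximates $1/\{c+(1-c)\lambda\}$ on $[0,1]$, to control the bias, and that has small coefficients, to control the Monte Carlo error.

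Increase $\delta$ if necessary so that $S:=\delta^2N\ge1$. Set

$$A=2+\frac{\log S}\pi,\qquad D=\lceil3A^2\rceil,\qquad \lambda_c=-\frac c{1-c}.$$

The function $\Theta(\lambda)=\cos(2A\operatorname{artanh}\sqrt\lambda)$ is analytic in the open unit disc. Let $\Theta_D$ be the Taylor polynomial of degree $D$ of $\Theta\{(1-1/A)\lambda\}$ at zero, and define

$$g(\lambda)=(1-c)(1-\lambda)\frac{\Theta_D(\lambda)}{\Theta_D(\lambda_c)},\qquad q(\lambda)=\frac{1-g(\lambda)}{c+(1-c)\lambda}.$$

**Lemma 3.1.** *The function $q$ is a polynomial $\sum_{j=0}^Dq_j\lambda^j$ with $q(1)=1$. For an absolute constant $C$,*

$$\max_{[0,1]}|g|\le45S^{-\gamma(c)},\qquad \max_{[0,1]}|q|\le\frac{46}c,\qquad \sum_j|q_j|\le CA^3S^{1/2-\gamma(c)}.$$

Let $n'=\min\{n,\lfloor N/(D+1)\rfloor\}$ and $m=\lfloor N/\{n'(D+1)\}\rfloor$. For each record $i\le n'$, run $m$ independent chains. Chain $l$ starts at $Z_{il}^{(0)}\sim Q_{R_i}(\cdot\mid Z_{i,R_i})$ and makes $D$ steps of $K$. Define

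$$\widehat\mu=\frac1{n'm}\sum_{i=1}^{n'}\sum_{l=1}^m\sum_{j=0}^Dq_j\,\ell\big(Z_{il}^{(j)}\big).\tag{3.1}$$

If $N<D+1$, set $\widehat\mu=0$.

### 3.2. Convex surrogate

Applying signed weights to the hinge loss would destroy convexity. We instead write $(1-t)_+=1-t+(t-1)_+$ and apply them only to the linear term. For a radius $\Lambda>0$, the kernel machine is

$$\widehat f\in\arg\min_{\|f\|_{\mathcal H}\le\Lambda}\Big(1-\langle\widehat\mu,f\rangle+\frac1c\,\mathbb P_n\big[I(R=\bullet)\{Yf(X)-1\}_+\big]\Big).\tag{3.2}$$

This is a convex program. It has a solution in the span of the feature vectors of the observed and imputed covariates.

## 4. Theoretical results

### 4.1. Excess risk

Measure the error of the working mechanism by

$$\epsilon_\pi^2=\mathrm E_Q\sum_r\frac{(\pi_r^0-\pi_r^*)^2}{\pi_r^0+\pi_r^*},\qquad\text{with }0/0=0.$$

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and $S=\delta^2N\ge1$. For an absolute constant $C$, put*

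$$\epsilon_{n,N}=\frac{C\sqrt{1+\delta}}c\Big\{n^{-1/2}+\delta_0\epsilon_\pi+\delta S^{-\gamma(c)}\log^4(eS)\Big\}.$$

*Then $\mathrm E\|\widehat\mu-\mu\|_{\mathcal H}\le\epsilon_{n,N}$. Moreover, for every $f_0$ with $\|f_0\|_{\mathcal H}\le\Lambda$ and $\|f_0\|_\infty\le1$,*

$$\mathrm E\,\mathcal R_\phi(\widehat f)\le\mathcal R_\phi(f_0)+\Lambda\epsilon_{n,N}.$$

*The term $\delta_0\epsilon_\pi$ vanishes under either Condition 1 or Condition 2.*

**Remark 4.1.** If Condition 1 is known to hold, one imputation per record gives an unbiased estimator of $\mu$. If Condition 2 is known to hold, inverse probability weighting does so with no imputation. In both cases the root mean squared error is at most $(cn)^{-1/2}$. The costs in the next two subsections therefore come from not knowing which condition holds.

### 4.2. The optimal number of imputations

A *task* consists of a covariate space, a collection of patterns, a kernel and a working mechanism with $\pi^*_\bullet\ge c$. An *instance* of the task consists of $P$, $\pi^0$, $Q$ and $(Q_r)$.

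A learner with budget $N$ knows the task, $c$ and $\delta$, and receives $n$ records. It may make $N$ calls to a sampler. In each call it submits any pair $(r,z_r)$, chosen adaptively, and receives a fresh draw from $Q_r(\cdot\mid z_r)$. It has no other access to $Q$, but its computation is unrestricted. It returns $\widetilde f\in\mathcal H$. Define

$$\mathfrak M(n,N,c,\delta)=\sup_{\text{tasks}}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\mathrm E\,\mathcal E(\widetilde f),$$

where the instances satisfy Assumptions 1–3 and at least one of Conditions 1 and 2.

**Theorem 4.2.** *For each $c\in(0,1/2]$ there is a constant $C$ such that, for all $N\ge C$, $1\le n\le N$ and $N^{-1/2}\le\delta\le1$,*

$$\frac1C\Big\{n^{-1/2}+\frac{\delta(\delta^2N)^{-\gamma(c)}}{\log^{3/2}N}\Big\}\le\mathfrak M(n,N,c,\delta)\le C\Big\{n^{-1/2}+\delta(\delta^2N)^{-\gamma(c)}\log^4N\Big\}.$$

*The lower bound already holds for binary tasks with finite covariate spaces, constant $\pi^*$ and at most $\lceil\log N\rceil$ incomplete patterns, and for instances with $|\pi_r^0-\pi_r^*|\le\delta\pi_r^*$.*

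*For fixed $k\ge3$ with $c_k:=(k-1)c/(k-2)<1/2$, the lower bound holds with at most $k$ incomplete patterns if $\gamma(c)$ is replaced by $\gamma(c_k)$ and $C$ may depend on $k$.*

**Remark 4.2.** Ignore logarithmic factors and let $\delta\ge n^{-1/2}$. The number of imputations per record that is necessary and sufficient for worst-case error $n^{-1/2}$ is

$$N/n=(n\delta^2)^{1/\{2\gamma(c)\}-1}.$$

| $c$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| $\gamma(c)$ | 0.500 | 0.333 | 0.205 | 0.144 | 0.064 |
| $1/\{2\gamma(c)\}-1$ | 0 | 0.50 | 1.44 | 2.48 | 6.84 |

For $c<1/2$, this number grows polynomially even when one model is exact and the other has error $n^{-a}$, for any $a\in[0,1/2)$.

### 4.3. Hardness with fully known models

Theorem 4.2 leaves open that a learner could do much better by inspecting the imputation model. We now give it complete knowledge of both working models.

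An *explicit task* is a binary task with a finite covariate space, together with randomized Boolean circuits that sample $Q$ and each $Q_r$ exactly. An *$\varepsilon$-accurate doubly robust learner* for it is a randomized circuit with the following property. Given independent records, it outputs $\operatorname{sign}\Gamma$ with probability at least $2/3$ whenever $|\Gamma|\ge\varepsilon$, Assumptions 1–3 hold with $\delta=1$, and Condition 1 or 2 holds. The circuit may depend arbitrarily on $Q$ and $\pi^*$. Circuit sizes include input and output wires.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $F$ be a function on $\{0,1\}^L$ computed by a circuit of size $s_0$, where $L+1\ge4$ is a power of two. Let $c\in(0,1/4]$ and*

$$\varepsilon=\frac{c\,e^{-6\sqrt c\,L}}{48(L+1)^3}.$$

*There is an explicit task with four incomplete patterns, constant $\pi^*$ and samplers of size at most $\{s_0+\log(1/c)\}^C$, for which the following holds. Any $\varepsilon$-accurate doubly robust learner of size $s$ yields a randomized circuit of size at most $(s+s_0)^C$ that finds a preimage of $F(z)$, for uniform $z$, with probability at least $1/(32s)$.*

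A polynomial-time computable function is *one-way* if every polynomial-size circuit family finds preimages with probability $L^{-\omega(1)}$. It is *exponentially one-way* if, for some $a>0$ and all large $L$, circuits of size $2^{aL}$ succeed with probability at most $2^{-aL}$.

**Corollary 4.1.**

1. *If a one-way function exists, there is a sequence of explicit tasks with four incomplete patterns, indexed by $L$, such that the sampler sizes, $1/c$ and $1/\varepsilon$ are polynomial in $L$, while $\varepsilon$-accurate doubly robust learners need size $L^{\omega(1)}$.*
2. *If an exponentially one-way function exists, there is $a'>0$ such that the following holds for each fixed $c\le1/4$. Along a sequence $\varepsilon\to0$, there are explicit tasks with four incomplete patterns and samplers of size polynomial in $\log(1/\varepsilon)$ for which such learners need size at least $\varepsilon^{-a'/\sqrt c}$.*

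**Remark 4.3.** The obstruction is computational. For a binary task, $\mu$ is identified with $\Gamma$. By Theorem 4.1 and Markov's inequality, $\operatorname{sign}\widehat\mu$ is $\varepsilon$-accurate and doubly robust with $O(c^{-2}\varepsilon^{-2})$ records and enough imputations. For fixed $c$ it needs $\varepsilon^{-1/\gamma(c)-o(1)}$ imputations, and $1/\gamma(c)\le\pi/(2\sqrt c)$. Under the assumption of part 2, the order $c^{-1/2}$ of this exponent is therefore optimal even when the models are fully known.

## 5. Concluding remarks

Under non-monotone MAR, the fast doubly robust method that is available for one missing block has no general analogue, provided that one-way functions exist. With black-box imputation and a fixed complete-case probability, the cost is polynomial. Its worst-case exponent is given by Theorem 4.2 and is attained by the convex program (3.2).

Both lower bounds are worst-case statements on growing covariate spaces, and they do not exclude fast methods for structured models. In Theorem 4.3 the working models are efficiently samplable, but we do not claim this for the law of the observed data. The exact exponent for a fixed collection of patterns, and the sharp logarithmic factors, are not determined here.

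## Appendix A: Proofs

The constant $C$ may change between occurrences. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

### A.1. Proof of Lemma 3.1

Write $\gamma=\gamma(c)$ and $\varrho=1-1/A$. Since $|\operatorname{Im}\operatorname{artanh}x|<\pi/4$ for $|x|<1$, we have $|\Theta|\le e^{\pi A/2}$ on the disc. By Cauchy's estimate, its Taylor coefficients satisfy the same bound. Hence $\|\Theta_D\|_1\le Ae^{\pi A/2}=e^\pi A\sqrt S$, and for $|\lambda|\le1$,

$$|\Theta_D(\lambda)-\Theta(\varrho\lambda)|\le Ae^{\pi A/2-D/A}\le Ae^{-(3-\pi/2)A}\le\tfrac12.$$

On $[0,1)$ we have $|\Theta|\le1$, so $|\Theta_D|\le3/2$ on $[0,1]$.

At the pole, $\Theta(\varrho\lambda_c)=\cosh(2A\arctan\sqrt{\varrho|\lambda_c|})\ge1$. Also,

$$\arctan\sqrt{\varrho|\lambda_c|}\ge\arctan\sqrt{|\lambda_c|}-1/A=\arcsin\sqrt c-1/A.$$

Therefore $\Theta_D(\lambda_c)\ge\Theta(\varrho\lambda_c)/2\ge S^\gamma/(4e^2)\ge S^\gamma/30$. This proves the first two bounds and gives $\|g\|_1\le CAS^{1/2-\gamma}$.

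Finally, $g(1)=0$ and $g(\lambda_c)=1$. Thus $q(1)=1$, and

$$q(\lambda)=-\frac{g(\lambda)-g(\lambda_c)}{(1-c)(\lambda-\lambda_c)}$$

is a polynomial of degree at most $D$. Since $|\lambda_c|\le1$, we have $\|(\lambda^j-\lambda_c^j)/(\lambda-\lambda_c)\|_1\le j$. Hence $\|q\|_1\le2(D+1)\|g\|_1$, which proves the last bound. ∎

### A.2. Proof of Theorem 4.1

Let $\|\cdot\|_2$ be the norm of $L^2(Q;\mathcal H)$. For a mechanism $\pi$, put $M_\pi=\sum_r\pi_rQ_r$. Since $\pi_r$ depends only on $Z_r$ and the $\pi_r$ sum to one, the tower property and Jensen's inequality give, for every $h\in L^2(Q;\mathcal H)$,

$$\mathrm E_QM_\pi h=\mathrm E_Qh,\qquad \mathrm E_Q\sum_r\pi_r\|Q_rh\|_{\mathcal H}^2\le\|h\|_2^2.\tag{A.1}$$

For scalar $u,v$ we have $\mathrm E_Q(u\,\pi_r^*Q_rv)=\mathrm E_Q(\pi_r^*\,Q_ru\,Q_rv)$. Together with $\pi_\bullet^*\ge c$, this shows that $K$ is self-adjoint and positive semidefinite on $L^2(Q)$. It is also Markov, so it preserves $Q$ and its spectrum lies in $[0,1]$.

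Take $h=q(K)\ell$. Lemma 3.1 and the spectral theorem, applied to each coordinate in an orthonormal basis of $\mathcal H$, give

$$\|h\|_2\le46/c,\qquad\|Mh-\ell\|_2=\|g(K)\ell\|_2\le45S^{-\gamma},\qquad\mathrm E_Qh=\mathrm E_Q\ell.$$

Note that $N^{-1/2}=\delta S^{-1/2}\le\delta S^{-\gamma}$. If $N<D+1$, the bound on $\widehat\mu$ follows from $\|\mu\|_{\mathcal H}\le1$. Otherwise, let $\bar\mu$ be the conditional mean of $\widehat\mu$ given the records. It is the average of $Q_Rh$ over $n'$ records. We bound three errors.

*Monte Carlo error.* The chains are conditionally independent, and $n'm\ge N/\{2(D+1)\}$. Thus

$$\mathrm E\|\widehat\mu-\bar\mu\|_{\mathcal H}\le\frac{\|q\|_1}{\sqrt{n'm}}\le CA^4\delta S^{-\gamma}.$$

*Sampling error.* By Assumption 3 and (A.1),

$$\mathrm E\|\bar\mu-\mathrm E\bar\mu\|_{\mathcal H}\le\sqrt{\frac{1+\delta}{n'}}\,\|h\|_2\le\frac{C\sqrt{1+\delta}}c\big(n^{-1/2}+AN^{-1/2}\big).$$

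*Bias.* We have $\mathrm E\bar\mu=\mathrm E_PM_{\pi^0}h$ and $\mathrm E_Q(M_{\pi^0}h-\ell)=0$. Hence

$$\mathrm E\bar\mu-\mu=\mathrm E_Q\Big[\Big(\frac{dP}{dQ}-1\Big)\big\{(M_{\pi^0}-M)h+(Mh-\ell)\big\}\Big].$$

By Cauchy–Schwarz and (A.1) for both mechanisms, the norm of this vector is at most $\delta_0(\sqrt2\,\epsilon_\pi\|h\|_2+45S^{-\gamma})$. Adding the three errors proves the first assertion.

Let $\widehat J$ be the objective in (3.2), and put

$$J(f)=1-\langle\mu,f\rangle+c^{-1}\mathrm E\big[I(R=\bullet)\{Yf(X)-1\}_+\big].$$

Since $\pi^0_\bullet\ge c$, we have $J\ge\mathcal R_\phi$. The penalty vanishes at $f_0$, so $J(f_0)=\mathcal R_\phi(f_0)$. From $\widehat J(\widehat f)\le\widehat J(f_0)$ we get

$$\mathcal R_\phi(\widehat f)-\mathcal R_\phi(f_0)\le2\Lambda\|\widehat\mu-\mu\|_{\mathcal H}+\frac1c\sup_{\|f\|_{\mathcal H}\le\Lambda}(\mathrm E-\mathbb P_n)\big[I(R=\bullet)\{Yf(X)-1\}_+\big].$$

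By symmetrization and contraction, the supremum has mean at most $2\Lambda/\sqrt n$. Enlarging $C$ completes the proof. ∎

### A.3. Two auxiliary lemmas

Both lower bounds use the following construction. Let $X_1,\dots,X_k$, $B\in\{-1,1\}$ and $\Psi$ be functions of a random element $\xi$. Suppose that $|\Psi|\le b\le c$, that $c_1:=c+b\le1/2$, and that $b_0:=\mathrm E(\Psi B)>0$. Put

$$a=\frac{1-c_1}k,\qquad\Psi_i=\mathrm E(\Psi\mid X_i),\qquad M\Psi=c_1\Psi+a\sum_{i=1}^k\Psi_i.$$

Fix $0<\beta\le b_0/3$. Let $Y$ be an independent uniform sign. Using an independent coin, set $X_0=-Y$ with probability $\beta$, and $X_0=B$ otherwise. Let $Q$ be the resulting law of $Z$. The patterns are $\bullet,\{1\},\dots,\{k\}$, with $\pi_\bullet^*=c_1$ and $\pi_{\{i\}}^*=a$. Define two instances with these working models.

- **CD:** $P=Q$, $\ \pi^0_{\{i\}}=a(1+Y\Psi_i)$ and $\pi_\bullet^0=c_1-aY\sum_i\Psi_i$.
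- **PS:** $\pi^0=\pi^*$, and $P$ is obtained by giving $(\xi,Y)$ the density $1+Y\Psi$ relative to its original law.

**Lemma A.1.** *Both instances satisfy Assumptions 1–3 with $\delta=b$, and $|\pi_r^0-\pi_r^*|\le(b/c)\pi_r^*$. In CD we have $\Gamma=-\beta$, and in PS we have $\Gamma\ge\beta$. For every bounded function $\mathsf D$ of one record,*

$$\mathrm E_{\rm PS}\mathsf D-\mathrm E_{\rm CD}\mathsf D=\mathrm E\{\mathsf D(\bullet,Z)\,Y\,M\Psi\},\tag{A.2}$$

*where the last expectation is under the law that defines $Q$.*

*Proof.* The first assertion follows from $|\Psi|,|\Psi_i|\le b$. In CD, $\mathrm E(YB)=0$, so $\Gamma=-\beta$. In PS, $\mathrm E(YB)=b_0\le1$, so $\Gamma=(1-\beta)b_0-\beta\ge\beta$.

On $\{R=\{i\}\}$, the pair $(X_i,Y)$ has subprobability density $a(1+Y\Psi_i)$ in both instances. On $\{R=\bullet\}$, the densities of $(\xi,Y)$ are $c_1(1+Y\Psi)$ in PS and $c_1-aY\sum_i\Psi_i$ in CD. Their difference is $Y\,M\Psi$. ∎

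We thus need a function $\Psi$ that is correlated with $B$, while $M\Psi$ is hard to detect. For Theorem 4.2, it is built from the following weights.

**Lemma A.2.** *Let $k\ge3$, $\widetilde c=(k-1)c_1/(k-2)<1/2$, $\eta>0$ and $\Delta=\eta^{2\gamma(\widetilde c)}$. Put $\rho(\lambda)=(k\lambda-1)/(k-1)$ and $\rho_0=\rho\{-c_1/(1-c_1)\}$. There are finitely many $\lambda_j\in[0,1]$ and $w_j\in\mathbb R$, with $\sum_j|w_j|=1$, such that every real polynomial $p$ of degree at most $N+1$ satisfies*

$$\Big|\sum_jw_j\,p\{\rho(\lambda_j)\}-\Delta\,p(\rho_0)\Big|\le\eta\|p\|_1.$$

*Proof.* Let $t=1/(k-1)$, so that $\rho([0,1])=[-t,1]$. Let $\mathcal C$ be the convex hull of the vectors $\pm(1,x,\dots,x^{N+1})$ with $x\in[-t,1]$. This set is compact. Since the $\lambda_j$ may be repeated, it suffices to show that

$$\Delta(1,\rho_0,\dots,\rho_0^{N+1})\in\mathcal C+[-\eta,\eta]^{N+2}.$$

If this fails, a separating hyperplane gives a polynomial $p$ with $\Delta p(\rho_0)>p_*+\eta\|p\|_1$, where $p_*=\max_{[-t,1]}|p|$.

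On the strip $0\le\operatorname{Re}\zeta\le\pi/4$, consider

$$x(\zeta)=-\frac{\tan^2\zeta+t}{1+t\tan^2\zeta}.$$

There $|\tan\zeta|\le1$, so $|x(\zeta)|\le1$ and $|p\{x(\zeta)\}|\le\|p\|_1$. On the line $\operatorname{Re}\zeta=0$, we have $x(\zeta)\in[-t,1]$. Substitution gives $x(\arcsin\sqrt{\widetilde c})=\rho_0$. With $\widetilde\gamma=\gamma(\widetilde c)$, Hadamard's three-lines theorem yields

$$\Delta|p(\rho_0)|\le p_*^{1-2\widetilde\gamma}\,(\eta\|p\|_1)^{2\widetilde\gamma}\le p_*+\eta\|p\|_1,$$

a contradiction. ∎

### A.4. Proof of Theorem 4.2

The upper bound is Theorem 4.1 with $\Lambda=1$.

For the term $n^{-1/2}$ in the lower bound, take a binary task without missingness and $Q=P$. Let $(X_0,Y)$ have probabilities $(1+\Gamma x_0y)/4$, with $\Gamma=\pm1/(4\sqrt n)$. The Kullback–Leibler divergence between the two samples is at most $3/16$, so Pinsker's inequality and (2.1) give the bound. This also settles $c=1/2$, where the second term is at most $N^{-1/2}$.

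Now let $c<1/2$. Take either $k=\lceil\log N\rceil$ and $\gamma=\gamma(c)$, or a fixed $k$ and $\gamma=\gamma(c_k)$. Throughout, $N$ is sufficiently large.

**Step 1: parameters.** Set

$$b=\frac{c\delta}{\log N},\qquad\tau=\frac b{2\sqrt{\log N}},\qquad\eta=\frac{\eta_0}{\sqrt{\delta^2N}}.$$

The number $\widetilde c$ of Lemma A.2 stays in a compact subset of $(0,1/2)$, and $\gamma(\widetilde c)\le\gamma+C/\log N$. Choose the constant $\eta_0\le1$ so small that $\Delta\ge2\eta$. Since $1\le\delta^2N\le N$,

$$\Delta\ge C^{-1}(\delta^2N)^{-\gamma}.\tag{A.3}$$

Take $(\lambda_j,w_j)_{j\le J}$ from Lemma A.2 and write $\rho_j=\rho(\lambda_j)$.

**Step 2: a Gaussian model.** Independently for each $j$, let $U_j$ be standard normal. Let $(E_{1j},\dots,E_{kj})$ be an independent centered Gaussian vector with unit variances and correlations $-1/(k-1)$. Its coordinates sum to zero. Define

$$G_{ij}=\sqrt{\lambda_j}\,U_j+\sqrt{1-\lambda_j}\,E_{ij},\qquad G_i=(G_{ij})_{j\le J}.$$

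Each $G_i$ is standard normal in $\mathbb R^J$, and for $i'\ne i$,

$$\mathrm E(U_j\mid G_i)=\sqrt{\lambda_j}\,G_{ij},\qquad\mathrm E(G_{i'j}\mid G_i)=\rho_jG_{ij},\qquad\frac1k\sum_iG_{ij}=\sqrt{\lambda_j}\,U_j.\tag{A.4}$$

With a further independent standard normal $U_0$, put

$$T=U_0+\sum_{j=1}^J\sqrt{|w_j|}\,U_j,\qquad\psi=\tau\sum_{j=1}^J\operatorname{sign}(w_j)\sqrt{|w_j|}\,U_j.$$

Let $B=\operatorname{sign}T$, and let $\Psi$ be $\psi$ clipped to $[-b,b]$. A standard normal $U$ satisfies $\mathrm E(|U|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, so $\|\Psi-\psi\|_2\le\tau/N$. Lemma A.2 with $p=1$ gives $\operatorname{Cov}(\psi,T)\ge\tau\Delta/2$. Since $\operatorname{Var}T=2$ and $\Delta\ge\eta_0N^{-1/2}$,

$$b_0\ge\frac{\tau\Delta}{2\sqrt\pi}-\frac\tau N\ge\frac{\tau\Delta}4.$$

Take $\beta=\tau\Delta/12$.

To define the covariates, fix a large integer $W$. Use coordinatewise quantiles to cut $\mathbb R^J$ into $W^J$ cells of equal probability. Independently for each $i$, split $\{1,\dots,W^{J+1}\}$ uniformly at random into groups of size $W$, one for each cell. Let $X_i$ be a uniform element of the group assigned to the cell of $G_i$. Each outcome of the splittings gives a pair of instances as in Lemma A.1, all for the same task.

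**Step 3: reduction to an ideal experiment.** In the ideal experiment, each record is the root of a tree, and $\Psi_i$ is replaced by $\mathrm E(\Psi\mid G_i)$. Calls are answered as follows.

- A call on a value of $X_i$ that has already appeared attaches a child to the node where that value first appeared. The child inherits $G_i$, and its other Gaussian variables are drawn conditionally on $G_i$.
- A call on an unseen value starts a new tree with an independent copy of the Gaussian variables.

The learner sees $(R,Y)$ for each record, the shape of the forest, and $T$ at every node other than an incomplete record.

We claim that, as $W\to\infty$, the real transcript averaged over the splittings can be simulated from the ideal one with total variation error $o(1)$, uniformly over learners and in both instances.

At most $(k+1)(n+N)$ values of $X_1,\dots,X_k$ appear. With probability $1-o(1)$, each newly drawn value has not appeared before, and it is then uniform among the unseen values. Likewise, the cell of an unseen value submitted by the learner is uniform up to an error $o(1)$. Hence these values can be simulated from the shape of the forest. The value of $X_0$ can be simulated from $T$ and $Y$.

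Two differences remain. First, the real mechanism conditions $\Psi$ on the cell of $G_i$. This converges in $L^1$ to $\mathrm E(\Psi\mid G_i)$, which is bounded and continuous. Second, the real sampler redraws $G_i$ within its cell before generating a child. To handle this, generate in advance the finite forest of all nodes that $N$ calls could reach, using the same Gaussian innovations for the $U_j$ and $E_{ij}$, $j\ge1$, in both experiments. The cell containing any fixed point shrinks to that point, so these variables differ by $o_P(1)$. Each $T$ has its own noise $U_0$, so all values of $T$ can be coupled to agree with probability $1-o(1)$. This proves the claim. Fix $W$ so that each simulation error is at most $1/8$.

**Step 4: small covariances.** From now on we work in the ideal experiment, and $M$ conditions on the $G_i$. For a complete record, (A.4) gives

$$V:=M\psi=\tau\sum_j\operatorname{sign}(w_j)\sqrt{|w_j|}\,\{c_1+(1-c_1)\lambda_j\}\,U_j.$$

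Along a path from the root, consecutive edges use different indices $i$, because an inherited value did not first appear at the child. By (A.4), the covariance between $U_j$ at the root and $U_j$ at depth $t\ge1$ is therefore $\lambda_j\rho_j^{t-1}$. So the covariance of $V$ with $T$ at depth $t$ is $\tau\sum_jw_jp_t(\rho_j)$, where

$$p_0=c_1+(1-c_1)\lambda,\qquad p_t=p_0\,\lambda\,\rho^{t-1}\ \ (t\ge1),\qquad\lambda=\frac{1+(k-1)\rho}k.$$

As a polynomial in $\rho$, each $p_t$ vanishes at $\rho_0$, has degree at most $N+1$, and has nonnegative coefficients with sum one. By Lemma A.2,

$$|\operatorname{Cov}(V,T)|\le\tau\eta\quad\text{at every node of the tree.}\tag{A.5}$$

**Step 5: divergence of the transcripts.** Let $\mathrm P_0$ be the reference law under which the Gaussian variables, $Y$ and $R\sim\pi^*$ of each record are independent. For an incomplete record only $G_i$ is used. We may therefore take its density relative to $\mathrm P_0$ to be $1+Y\Psi_i$ in both instances. For a complete record, the densities are $1+Y\Psi$ in PS and $1+Y\Psi-Y\,M\Psi/c_1$ in CD. All these densities lie in $[1/2,3/2]$.

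Let $\mathcal F$ be the final transcript, including the learner's coins. The learner's choices depend only on what it has seen. Thus, under $\mathrm P_0$, the posterior given $\mathcal F$ is the Gaussian posterior for the realized forest treated as fixed. In particular, different trees are conditionally independent.

Let $u_l$ and $v_l$ be the $\mathrm P_0$-conditional means, given $\mathcal F$, of the CD and PS densities of record $l$. The transcript densities are then $\prod_lu_l$ and $\prod_lv_l$. The same product formula holds when different records follow different laws, so $\mathrm E_{\rm CD}(v_l/u_l)=1$. Using $x-1-\log x\le(x-1)^2/x$, we obtain

$$\mathrm{KL}(\mathrm{CD}\,\|\,\mathrm{PS})\le4\sum_{l=1}^n\mathrm E_{\rm CD}(v_l-u_l)^2.$$

Let $\mathrm P_l$ be the law under which record $l$ follows $\mathrm P_0$ and the others follow CD. On $\mathcal F$ we have $d\mathrm P_{\rm CD}/d\mathrm P_l=u_l\in[1/2,3/2]$. The posterior of tree $l$ is the same under $\mathrm P_l$ and $\mathrm P_0$. Hence, with $M\Psi$ and $V$ evaluated at record $l$,

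$$|v_l-u_l|=c_1^{-1}I(R_l=\bullet)\,|\mathrm E_l(M\Psi\mid\mathcal F)|.$$

Let $N_l$ be the number of values of $T$ seen in tree $l$. For a fixed tree, their covariance matrix $\Sigma$ satisfies $\Sigma\succeq I$, because of the noises $U_0$. If $\mathbf v$ is the vector of their covariances with $V$, then (A.5) gives, on $\{R_l=\bullet\}$,

$$\operatorname{Var}V-\operatorname{Var}(V\mid\mathcal F)=\mathbf v^{\mathsf T}\Sigma^{-1}\mathbf v\le\tau^2\eta^2N_l.$$

The law of total variance and the bound $\|M(\Psi-\psi)\|_2\le\tau/N$ now yield

$$\mathrm E_l(v_l-u_l)^2\le\frac{2\tau^2}{c^2}\big(\eta^2\,\mathrm E_lN_l+N^{-2}\big).$$

We have $\mathrm E_lN_l\le2\mathrm E_{\rm CD}N_l$ and $\sum_lN_l\le2N$. Therefore

$$\mathrm{KL}(\mathrm{CD}\,\|\,\mathrm{PS})\le\frac{12\tau^2}{c^2}\Big(4N\eta^2+\frac1N\Big)\le\frac{15}{\log^3N}.$$

By Pinsker's inequality and Step 3, the two real transcript laws, averaged over the splittings, are within total variation $1/2$. Hence, in one of the two instances and for some outcome of the splittings, the learner has $\theta\Gamma\le0$ with probability at least $1/4$. By (2.1), its expected excess risk is at least $\beta/4=\tau\Delta/48$. Substituting $\tau$ and (A.3) completes the proof. ∎

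### A.5. Proof of Theorem 4.3

Inner products of bit strings are taken modulo two. The string $u^{t\leftarrow e}$ is $u$ with bit $t$ replaced by $e$.

**Step 1: hashing.** For some $j\in\{0,\dots,L\}$, at least $2^L/(L+1)$ points $z$ satisfy

$$2^{j-1}<|F^{-1}\{F(z)\}|\le2^j.\tag{A.6}$$

Let $H_1$ be a uniformly random linear map from $\{0,1\}^L$ to $\{0,1\}^{j+1}$. A point satisfying (A.6) shares its value of $F_1=(F,H_1)$ with another point with probability at most $1/2$. Fix $H_1$ so that at least half of these points do not, and call their set $\mathcal G_1$.

Let $H_2$ be a uniformly random linear map into $\{0,1\}^L$, and put $H=H_2\circ F_1$. For $z\in\mathcal G_1$, count the pairs $(t,z')$ with $1\le t\le L$ and $z'\in\mathcal G_1\setminus\{z\}$ such that

$$z'_{>t}=z_{>t},\qquad H(z')_{\le t}=H(z)_{\le t}.$$

For each $t$ there are fewer than $2^t$ candidates, and each satisfies the second equality with probability $2^{-t}$. So the count has mean at most $L$. By Markov's inequality, we can fix $H_2$ so that the count is at most $2L$ on at least half of $\mathcal G_1$. Call this subset $\mathcal G$. Then $|\mathcal G|\ge2^L/\{4(L+1)\}$.

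**Step 2: partial Fourier transforms.** For $u,v\in\{0,1\}^L$ and $0\le t\le L$, define

$$\chi_t(u,v)=\sum_{\substack{z\in\mathcal G:\ z_{>t}=v_{>t}\\ H(z)_{\le t}=u_{\le t}}}(-1)^{u_{>t}\cdot H(z)_{>t}+v_{\le t}\cdot z_{\le t}}.$$

By Step 1, $|\chi_t|\le2L+1$. The two ends of the sequence are

$$\chi_0(u,v)=I(v\in\mathcal G)(-1)^{u\cdot H(v)},\qquad\chi_L(u,v)=\sum_{z\in\mathcal G:\,H(z)=u}(-1)^{v\cdot z}.$$

For $1\le t\le L$,

$$\omega_t(u,v):=\sum_{e=0}^1(-1)^{eu_t}\chi_{t-1}(u^{t\leftarrow e},v)=\sum_{e=0}^1(-1)^{ev_t}\chi_t(u,v^{t\leftarrow e}).\tag{A.7}$$

Indeed, summing over $e$ imposes $H(z)_t=u_t$ in the first sum and $z_t=v_t$ in the second. Both sums then equal twice the sum of $(-1)^{u_{>t}\cdot H(z)_{>t}+v_{<t}\cdot z_{<t}}$ over the $z\in\mathcal G$ with $z_{\ge t}=v_{\ge t}$ and $H(z)_{\le t}=u_{\le t}$.

**Step 3: the task.** A *node* is a triple $(t,u,v)$ with $0\le t\le L$. For $1\le t\le L$, the *check* $[t,u,v]$ consists of four signed nodes, with $e\in\{0,1\}$:

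- $(t-1,u^{t\leftarrow e},v)$, with sign $(-1)^{eu_t}$;
- $(t,u,v^{t\leftarrow e})$, with sign $-(-1)^{ev_t}$.

Give this check the color $(t\bmod2,\ u_t\oplus v_t)$, and number the colors $1,\dots,4$. The node $(t,u,v)$ belongs to the two checks $[t+1,u^{t+1\leftarrow e},v]$ if $t<L$, and to the two checks $[t,u,v^{t\leftarrow e}]$ if $t>0$. These checks have different colors.

Let $\xi$ consist of a uniform node and an independent uniform sign $\sigma$. Let $X_i$ record the check of color $i$ that contains the node, together with $\sigma$ times the sign of the node in that check. If there is no such check, $X_i$ is a blank symbol. Set $B=\sigma(-1)^{u\cdot H(v)}$ if $t=0$, and $B=1$ otherwise.

We use the construction of Section A.3 with $k=4$, $b=c$ and $c_1=2c$. Define $\vartheta>0$ by $\sinh^2(\vartheta/2)=2c_1/(1-c_1)$. Since $c\le1/4$, we have $\vartheta\le2\sqrt{8c}\le6\sqrt c$. Put

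$$\alpha_t=\frac c{2L+1}\cdot\frac{\cosh\{\vartheta(t+1/2)\}}{\cosh\{\vartheta(L+1/2)\}},\qquad\Psi=\sigma\,\alpha_t\,\chi_t(u,v).$$

Then $|\Psi|\le c$. Only $t=0$ contributes to $\mathrm E(\Psi B)$, and $\alpha_0\ge e^{-\vartheta L}\alpha_L$. Therefore

$$b_0=\frac{\alpha_0|\mathcal G|}{2^L(L+1)}\ge\frac{c\,e^{-6\sqrt c\,L}}{8(L+1)^3}=6\varepsilon.$$

Let $\beta$ be the power of $1/2$ in $(b_0/6,b_0/3]$, so that $\beta\ge\varepsilon$.

This task is explicit. Given a nonblank $X_i$, the node is uniform among four candidates, and each candidate determines $\sigma$. Since $L$ is odd, a blank $X_i$ means that $t$ is uniform on $\{0,L\}$, with $u,v,\sigma$ uniform. Computing $X$ then takes one evaluation of $H$, a coin with bias $\beta$, and elementary bit operations. This gives the stated sampler sizes. The samplers do not need to test membership in $\mathcal G$.

**Step 4: the two instances differ only at $t=L$.** If $X_i$ is blank, then $\Psi_i=0$. If $X_i=([t,u,v],\sigma')$, then (A.7) gives

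$$\Psi_i=\tfrac14\,\sigma'\,(\alpha_{t-1}-\alpha_t)\,\omega_t(u,v).$$

Applying either one-bit transform in (A.7) twice multiplies a function by two. Summing over the checks that contain the node $(t,u,v)$ therefore gives

$$M\Psi=\sigma\chi_t(u,v)\Big[c_1\alpha_t+\frac{1-c_1}8\big\{(\alpha_t-\alpha_{t+1})I(t<L)+(\alpha_t-\alpha_{t-1})I(t>0)\big\}\Big].$$

We have $2\alpha_t-\alpha_{t+1}-\alpha_{t-1}=-4\sinh^2(\vartheta/2)\,\alpha_t$ and $\alpha_{-1}=\alpha_0$. By the choice of $\vartheta$, the bracket vanishes for all $t<L$. At $t=L$ it equals a number $\nu\in(0,1]$. Thus

$$M\Psi=\nu\,\sigma\,\chi_L(u,v)\,I(t=L).\tag{A.8}$$

**Step 5: inversion.** Consider a learner of size $s$. It reads at most $s$ records. By Lemma A.1, its mean output is larger under PS than under CD by at least $2/3$. Change the records from CD to PS one at a time. One of these changes increases the mean by at least $1/(2s)$. Fixing the other records and the coins at suitable values gives a $\{-1,1\}$-valued circuit $\mathsf D$ on one record such that

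$$\mathrm E_{\rm PS}\mathsf D-\mathrm E_{\rm CD}\mathsf D\ge\frac1{2s}.$$

By (A.2) and (A.8), $\mathrm E\{\mathsf D(\bullet,Z)\,Y\sigma\chi_L(u,v)\mid t=L\}\ge1/(2s)$. Given $t=L$, the triple $(\sigma,Y,X_0)$ is independent of $(u,v)$, so we can also fix it at a suitable value. We obtain a $\{-1,1\}$-valued circuit $\mathsf D'(u,v)$, of size polynomial in $s+L$, with

$$\frac1{2s}\le\mathrm E_{u,v}\{\mathsf D'(u,v)\chi_L(u,v)\}=2^{-L}\sum_{z\in\mathcal G}\mathrm E_v\big[\mathsf D'\{H(z),v\}(-1)^{v\cdot z}\big].$$

Each summand is at most one. Hence the set $\mathcal G'\subseteq\mathcal G$ on which the summand is at least $1/(4s)$ has at least $2^L/(4s)$ elements.

We use the theorem of Goldreich and Levin (1989) in the following form. Given $\theta>0$ and query access to $h:\{0,1\}^L\to\{-1,1\}$, a randomized algorithm running in time polynomial in $L$ and $1/\theta$ outputs a list. This list contains each $z$ satisfying $\mathrm E_v\{h(v)(-1)^{v\cdot z}\}\ge\theta$ with probability at least $1/2$.

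On input $F(\widetilde z)$, the inverter draws a uniform $w\in\{0,1\}^{j+1}$ and computes $u=H_2\{F(\widetilde z),w\}$. It applies the algorithm above to $\mathsf D'(u,\cdot)$ with $\theta=1/(4s)$, and tests each element of the list by evaluating $F$.

For each $z\in\mathcal G'$, (A.6) shows that $(F(\widetilde z),w)=F_1(z)$ with probability at least $2^{-L}/4$. These events are disjoint, since $F_1$ is injective on $\mathcal G$. On each of them, the inverter succeeds with probability at least $1/2$. Its overall success probability is at least $|\mathcal G'|2^{-L}/8\ge1/(32s)$, and its size is polynomial in $s+s_0$. ∎

### A.6. Proof of Corollary 4.1

For part 1, apply Theorem 4.3 with $c=L^{-2}$, so that $1/\varepsilon=O(L^5)$. Learners of polynomial size for infinitely many $L$ would give inverters of polynomial size with inverse polynomial success probability. This contradicts one-wayness.

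For part 2, keep $c$ fixed. Exponential one-wayness and Theorem 4.3 force $s\ge e^{a_1L}$ for all large $L$, where $a_1>0$ does not depend on $c$. For large $L$ we also have $6\sqrt c\,L\le\log(1/\varepsilon)\le7\sqrt c\,L$. The claim follows with $a'=a_1/7$. ∎
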